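# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE PROXIMAL-BASED JOSEPHY-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

We give a short proof of the global convergence theorem of Solodov and Svaiter for their proximal-based globalization of the Josephy-Newton method. The theorem concerns a variational inequality on a closed convex subset of $\Re^n$ with a monotone, continuously differentiable mapping. It states that the whole sequence of iterates converges to a solution, provided one exists. The algorithm and the hypotheses are unchanged. The proof combines a decrease estimate, expressed only through the stepsize and the Newton direction, with one continuity argument. It needs no case analysis, no Lipschitz estimate for the mapping, and no appeal to maximal monotonicity.

KEY WORDS: Variational inequality, Josephy-Newton method, hybrid proximal point method, linesearch, global convergence

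## 1 INTRODUCTION

Let $C\subset\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$. The variational inequality problem $\mathrm{VIP}(F,C)$ asks for a point $x$ with

$$x\in C,\qquad \langle F(x),u-x\rangle\ge 0\quad\text{for all }u\in C .$$

Our standing assumptions are that $F$ is monotone and continuously differentiable, and that the solution set $S$ is nonempty.

The Josephy-Newton method [4] replaces $F$ at each iteration by its linearization, and converges quickly near a regular solution. One way to make it globally convergent is to search along the Newton direction for a decrease of a merit function [6, 13]. The results in those papers require compactness of $C$ or strong monotonicity of $F$. Another way is to project the iterate onto a hyperplane separating it from $S$. This device appears in the work of Konnov [5] and of Iusem and Svaiter [3], and was combined with Newton steps in [9, 10]. A recent quasi-Newton version is [14].

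In [12], Solodov and Svaiter introduced a linesearch that adjusts the trial point, the proximal parameter and the error tolerance together, until the inexact proximal criterion of [11] is met. Their main result [12, Theorem 2.3] is that the iterates converge to a solution under the standing assumptions alone. Since the proximal parameter may tend to zero and the tolerance to one, this does not follow directly from the general theory in [11]. The proof in [12], which is the only one known to us for this algorithm, divides into four cases according to the behaviour of the stepsizes and the regularization parameters.

We show that the cases are unnecessary. A step of size $t$ from $x$ towards the Newton point $z$ reduces the squared distance to every solution by at least a constant times $t^4\|z-x\|^2$. Near an accumulation point that is not a solution, one fixed stepsize passes the linesearch test and $\|z-x\|$ stays away from zero. These two facts are incompatible, so every accumulation point is a solution.

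The ingredients have precedents. Lemma 2.1 below recasts [12, Lemma 2.1 and Proposition 2.2], and is proved here in full. The projection estimate in Proposition 2.2 is of the kind usual for hybrid proximal methods [11]. Excluding an accumulation point by showing uniform progress near it is a classical principle; see Polak [8] and Zangwill [15]. Our contribution is to put the decrease estimate in a form to which this principle applies directly. The proof invokes no result from these works.

We write $P_C$ for the orthogonal projection onto $C$. It is nonexpansive, and $P_C(a)$ is the unique point of $C$ such that

$$\langle P_C(a)-a,\;u-P_C(a)\rangle\ge0\quad\text{for all }u\in C. \tag{1}$$

The normal cone $N_C(x)$ is $\{w\mid\langle w,u-x\rangle\le0\ \ \forall u\in C\}$ for $x\in C$, and is empty otherwise. With $T=F+N_C$ and $r(x)=x-P_C(x-F(x))$, the conditions $x\in S$, $0\in T(x)$ and $r(x)=0$ are equivalent. For $\varepsilon\ge0$, the enlargement [2] of $T$ is

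$$T^\varepsilon(y)=\{v\mid \langle w-v,u-y\rangle\ge-\varepsilon\ \text{ for all }u\in\Re^n,\ w\in T(u)\}.$$

## 2 THE METHOD AND ITS GLOBAL CONVERGENCE

We first describe one iteration. Given $x\in C$ and $\lambda>0$, the regularized Josephy-Newton point $z$ is defined by

$$z\in C,\qquad\langle\lambda F(x)+(\lambda F'(x)+I)(z-x),\,u-z\rangle\ge0\quad\text{for all }u\in C. \tag{2}$$

Since $F$ is monotone, $F'(x)$ is positive semidefinite, so $A=\lambda F'(x)+I$ satisfies $\langle Ah,h\rangle\ge\|h\|^2$ for all $h$. Hence $u\mapsto P_C(u-\rho\lambda F(x)-\rho A(u-x))$ is a contraction for small $\rho>0$. By (1), its fixed point is the unique solution of (2). Taking $u=x$ in (2) gives

$$\lambda\langle F(x),x-z\rangle\ge\|z-x\|^2. \tag{3}$$

Fix $\theta\in(0,1)$. To each stepsize $t\in(0,1]$ the method associates

$$\begin{gathered}
y=x+t(z-x),\qquad c=t\lambda,\qquad\sigma=1-t\theta,\qquad\delta=1-\sigma^2,\\
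q=P_C(x-c\delta F(y)),\qquad v=\frac{x-q}{c\delta},\qquad\varepsilon=\langle F(y)-v,\,y-q\rangle .
\end{gathered} \tag{4}$$

Note that $y\in C$ and $\theta t\le\delta\le2\theta t$. We call $t$ *acceptable* if

$$v\in T^\varepsilon(y),\qquad\|cv+y-x\|^2+2c\varepsilon\le\sigma^2(\|cv\|^2+\|y-x\|^2). \tag{5}$$

Set $g=\langle v,x-y\rangle-\varepsilon$. Expanding the first square shows that the inequality in (5) is the same as

$$2cg\ge\delta(\|cv\|^2+\|y-x\|^2). \tag{6}$$

The first result gives a sufficient condition for acceptability.

**Lemma 2.1.** *Let $x\in C\setminus S$ and $\lambda>0$, and let $z$ solve (2). Then $z\ne x$, and all sufficiently small $t>0$ satisfy*

$$2\lambda\langle F(y),x-z\rangle>\delta(\|\lambda F(y)\|^2+\|z-x\|^2). \tag{7}$$

*Any $t\in(0,1]$ that satisfies (7), even with $\ge$ in place of $>$, is acceptable.*

*Proof.* If $z=x$, then (2) says that $x\in S$. So $z\neq x$. As $t\to0$, the right-hand side of (7) tends to zero, while the left-hand side tends to $2\lambda\langle F(x),x-z\rangle$, which is positive by (3).

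The inclusion in (5) holds for every $t$. Indeed, (1) with $a=x-c\delta F(y)$ gives $\langle F(y)-v,u-q\rangle\ge0$ for all $u\in C$. In particular, $\varepsilon\ge0$. If $w\in T(u)$, then $u\in C$ and $\langle w,u-y\rangle\ge\langle F(u),u-y\rangle\ge\langle F(y),u-y\rangle$. Thus

$$\langle w-v,u-y\rangle\ge\langle F(y)-v,u-y\rangle\ge\langle F(y)-v,q-y\rangle=-\varepsilon .$$

It remains to check (6). Substituting $q=x-c\delta v$ in $\varepsilon$ gives $g=\langle F(y),x-y\rangle-c\delta\langle F(y)-v,v\rangle$. Therefore

$$2cg-\delta\|cv\|^2=2c\langle F(y),x-y\rangle-\delta\|cF(y)\|^2+\delta c^2\|F(y)-v\|^2 .$$

By (7) multiplied by $t^2$, the right-hand side is at least $\delta\|y-x\|^2$. ∎

Next we measure the progress made by an acceptable step.

**Proposition 2.2.** *In the setting of Lemma 2.1, let $t$ be acceptable. Then $v\ne0$, and the point $x^+=P_C(x-g\|v\|^{-2}v)$ satisfies*

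$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\theta^2t^4\|z-x\|^2\quad\text{for all }\bar x\in S. \tag{8}$$

*Proof.* Since $y\ne x$, (6) gives $g>0$. Since $0\in T(\bar x)$ and $v\in T^\varepsilon(y)$, we have $\langle v,y-\bar x\rangle\ge-\varepsilon$, that is, $\langle v,x-\bar x\rangle\ge g$. Hence $v\ne0$, and

$$\|x^+-\bar x\|^2\le\big\|x-\bar x-g\|v\|^{-2}v\big\|^2\le\|x-\bar x\|^2-(g/\|v\|)^2 .$$

Applying $a^2+b^2\ge2ab$ to the right-hand side of (6) yields

$$g/\|v\|\ge\delta\|y-x\|\ge\theta t^2\|z-x\|,$$

and (8) follows. ∎

In this notation, Algorithm 1 of [12] reads as follows.

**Algorithm 1.** *Fix $\hat\lambda,\tilde\lambda,s>0$, $\gamma,\theta\in(0,1)$ and $x^0\in C$. For $k=0,1,\dots$, perform these steps.*

1. **Stopping test.** *If $r(x^k)=0$, stop.*

2. **Newton point.** *Choose $\lambda_k$ with*
$$\min\{\hat\lambda,\ \tilde\lambda\|r(x^k)\|^{-s}\}\le\lambda_k\le\tilde\lambda\|r(x^k)\|^{-s}, \tag{9}$$
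*and let $z^k$ solve (2) for $(x,\lambda)=(x^k,\lambda_k)$.*

3. **Linesearch.** *Let $t_k$ be the largest of $1,\gamma,\gamma^2,\dots$ that is acceptable for $(x^k,\lambda_k,z^k)$. Let $v^k$ and $g_k$ be the corresponding values of $v$ and $g$.*

4. **Update.** *Set $x^{k+1}=P_C(x^k-g_k\|v^k\|^{-2}v^k)$.*

**Theorem 2.3** (Solodov and Svaiter [12]). *Let $C\subset\Re^n$ be closed and convex, let $F$ be monotone and continuously differentiable, and suppose that $\mathrm{VIP}(F,C)$ has a solution. Then Algorithm 1 is well defined, and it either stops at a solution or generates a sequence converging to a solution.*

*Proof.* All iterates lie in $C$. Steps 3 and 4 are well defined by Lemma 2.1 and Proposition 2.2, and the algorithm stops only at a solution. Suppose that it does not stop. By (8), $\|x^k-\bar x\|$ is nonincreasing for each $\bar x\in S$, and

$$t_k^2\|z^k-x^k\|\to0. \tag{10}$$

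In particular, $\{x^k\}$ is bounded and has an accumulation point $x\in C$. It suffices to show that $x\in S$, for then $\|x^k-x\|$ is nonincreasing and tends to zero along a subsequence.

Suppose that $x\notin S$, and restrict $k$ to a subsequence along which $x^k\to x$. Since $r(x^k)\to r(x)\ne0$, both bounds in (9) have finite positive limits. Also, $\|z^k-x^k\|\le\lambda_k\|F(x^k)\|$ by (3). So along a further subsequence,

$$(x^k,\lambda_k,z^k)\to(x,\lambda,z)\quad\text{with }\lambda>0,$$

and the limit satisfies (2) by continuity of $F$ and $F'$.

By Lemma 2.1, $z\ne x$ and some $t=\gamma^m$ satisfies (7) at $(x,\lambda,z)$. Keep this $t$ fixed. Inequality (7) is strict and both sides are continuous in $(x,\lambda,z)$, so it also holds at $(x^k,\lambda_k,z^k)$ for all large $k$ in the subsequence. For these $k$ the stepsize $t$ is acceptable, so $t_k\ge t$ and

$$t_k^2\|z^k-x^k\|\ge t^2\|z^k-x^k\|\to t^2\|z-x\|>0 .$$

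This contradicts (10). ∎

## 3 COMPARISON AND VARIANTS

The proof in [12] also obtains a decrease of $(g_k/\|v^k\|)^2$ in the squared distance. To bound this from below, it drops the term $\|y-x\|^2$ in (6), and concludes that $\delta_kc_k\|v^k\|\to0$. Information about the iterates must then be recovered from $v^k$.

If the stepsizes stay away from zero, [12] does this by passing to the limit in $v^k\in T^{\varepsilon_k}(y^k)$ and using the maximal monotonicity of $T$. Otherwise it derives explicit thresholds for $t$ and $\sigma$ from a Lipschitz constant of $F$, and asks which of them the last rejected step violated. One of these two alternatives divides again, according to whether the $\lambda_k$ are bounded. A split on the limiting stepsize is also found in analyses of related projection methods; see, e.g., [1].

Proposition 2.2 keeps both terms of (6), with the effect that $\|v\|$ cancels. The resulting condition (10) contains neither $v^k$ nor $\varepsilon_k$. The limit can therefore be taken in the Newton subproblem, and the lemma that makes the linesearch finite also bounds the stepsizes from below.

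The same proof covers two variants of the method.

*A cheaper linesearch.* The non-strict form of (7) is equivalent to condition (7) of [12]. It is suggested there that one may backtrack on this condition, alone or together with (5), in order to save projections. Our proof uses only two properties of $t_k$: it is acceptable, and it is at least as large as every $\gamma^m$ that satisfies (7). Both hold for any backtracking rule that tests one or both conditions at each trial and stops at the first success. Theorem 2.3 therefore holds for these rules.

*Other matrices.* Theorem 2.3 remains true if $F$ is only continuous and monotone, and the Jacobians $F'(x^k)$ are replaced by a bounded sequence of positive semidefinite matrices $G_k$, not necessarily symmetric. Indeed, the discussion of (2) and (3), Lemma 2.1 and Proposition 2.2 use no property of $F'(x)$ other than positive semidefiniteness. In the proof of the theorem, choose the subsequence so that $G_k$ converges too. Its limit is positive semidefinite and takes the place of $F'(x)$.

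## 4 CONCLUDING REMARKS

Global convergence of the method of [12] follows from two facts: the decrease estimate (8), and the persistence of the strict inequality (7) under small changes of the data. The proximal parameter and the tolerance need no separate asymptotic analysis.

The argument uses compactness of closed bounded sets in $\Re^n$, and it gives no rate of convergence. We have not addressed the local questions raised in [12], including fast convergence to nonisolated solutions, for which error bound conditions such as those surveyed in [7] are a natural setting.
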